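# How often the relaxation factor of a modified generalized ADMM can be changed in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Wei proved that the generalized ADMM with semi-proximal terms centred at the previous iterates converges for every constant relaxation factor in $(0,2)$. The original generalized ADMM also lets the factor vary freely in a compact subinterval of $(0,2)$. We study how much of this freedom survives. Under the assumptions of Lu and Wei (finite dimension, a KKT point, and positive definite subproblems), factors in such a subinterval give convergence whenever their variation between iterations $N$ and $N^2$ is bounded uniformly in $N$. The total variation may be infinite, and the factors need not converge. An example with four variables shows that this condition is sharp for nonincreasing bounds on the changes and for switching times with nondecreasing gaps. In particular, the factor may be reset at the iterations $2^{2^j}$, while resetting it at the iterations $2^j$ can make the iterates unbounded.

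**Keywords:** Convex optimization; Alternating direction method of multipliers; Semi-proximal terms; Variable relaxation; Self-contracted sequences

## 1 Introduction

Throughout, $\mathcal X,\mathcal Y,\mathcal Z$ are Euclidean spaces of finite dimension. We study the problem

$$\min_{x\in\mathcal X,\,y\in\mathcal Y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c, \tag{1}$$

with closed proper convex $f,g$, linear maps $A,B$ into $\mathcal Z$, and $c\in\mathcal Z$. Its Karush–Kuhn–Tucker (KKT) system is

$$A^*\lambda\in\partial f(x),\qquad B^*\lambda\in\partial g(y),\qquad Ax+By=c, \tag{2}$$

and its augmented Lagrangian with penalty $\sigma>0$ is

$$\mathcal L_\sigma(x,y;\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\tfrac\sigma2\|Ax+By-c\|^2 .$$

Eckstein and Bertsekas [1] introduced the generalized alternating direction method of multipliers (ADMM). Their theorem allows any sequence of relaxation factors $\rho_k$ in a compact subinterval of $(0,2)$. Proximal versions with a constant factor were analysed in [2, 3]. Xiao, Chen and Li [4] described two ways of adding semi-proximal terms and analysed the one centred at the relaxed points. Lu and Wei [5] treated the other, called sPGADM, which is centred at the previous iterates. They proved convergence for a constant factor in $(0,2)$.

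The choice of centre matters once the factor varies. The variant of [4] keeps all the freedom of [1], whereas in sPGADM a change of the factor is a change of metric (Sect. 2.3). The convergence theorems known to us that allow such changes on general problems require them to be summable [6, 7, 8]. This includes the recent theorem of Lin, Goulart and Furieri [9] on time-varying relaxation matrices. For sPGADM, that requirement reads $\sum_k|\rho_k-\rho_{k-1}|<\infty$. Infrequent penalty updates are justified in [10] for a class of quadratic programs, but the required spacing depends on a contraction factor of the problem.

We prove that, under the assumptions of [5] and for factors in a compact subinterval of $(0,2)$, summability can be replaced by

$$\sup_{N\ge2}\ \sum_{N\le k\le N^2}|\rho_k-\rho_{k-1}|<\infty . \tag{3}$$

We then construct an example showing that (3) cannot be weakened, either for nonincreasing bounds on the changes or for switching times with nondecreasing gaps. Informally, the square appears because a mode that rotates by an angle $1/N$ per iteration takes about $N$ iterations to turn and about $N^2$ to die out.

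The convergence proof rests on a geometric length bound. It is related to the rectifiability of self-contracted curves [11, 12], which was extended to arbitrary norms in [13] and to small relaxations of self-contractedness in [14]. From [11, 12] we borrow the idea of bounding the length by showing that the future of a curve lies in a uniformly pointed cone. Here there is no fixed metric, and each step constrains the future only after a delay, so the cone has to be found by a different argument.

Section 2 states the algorithm and rewrites it as a fixed-point iteration. Section 3 proves convergence under (3), Sect. 4 gives the example, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Basic concepts

Let $\Sigma_f\succeq0$ satisfy $\langle u-u',x-x'\rangle\ge\|x-x'\|^2_{\Sigma_f}$ whenever $u\in\partial f(x)$ and $u'\in\partial f(x')$. Define $\Sigma_g$ likewise, and let $S,T\succeq0$ be self-adjoint. We use the hypotheses of [5].

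**Assumption A** System (2) has a solution, $\Sigma_f+S+A^*A\succ0$, and $\Sigma_g+T+B^*B\succ0$.

We write $t_+=\max\{t,0\}$ and $\operatorname{prox}_F=(I+\partial F)^{-1}$.

### 2.2 Generalized ADMM with variable relaxation

Put $\omega_k=(x_k,y_k;\lambda_k)$ and $\tilde\omega_k=(\tilde x_k,\tilde y_k;\tilde\lambda_k)$.

**Algorithm sPGADM** Given $x_0,y_0,\tilde\omega_1$ and a schedule $\{\rho_k\}\subset(0,2)$, compute for $k=1,2,\dots$

$$\begin{aligned}
x_k&=\arg\min_x\ \mathcal L_\sigma(x,\tilde y_k;\tilde\lambda_k)+\tfrac12\|x-x_{k-1}\|_S^2,\\
\lambda_k&=\tilde\lambda_k-\sigma(Ax_k+B\tilde y_k-c),\\
y_k&=\arg\min_y\ \mathcal L_\sigma(x_k,y;\lambda_k)+\tfrac12\|y-y_{k-1}\|_T^2,\\
\tilde\omega_{k+1}&=\tilde\omega_k+\rho_k(\omega_k-\tilde\omega_k).
\end{aligned}$$

Multiplying $A,B,c$ by $\sqrt\sigma$ and dividing the multipliers by $\sqrt\sigma$, we may assume $\sigma=1$.

### 2.3 Fixed-point form

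The following reduction is of a standard kind; compare [1, 15]. For $z=(z^1,z^2,z^3)\in\mathcal X\times\mathcal Y\times\mathcal Z$, define

$$\begin{aligned}
x&=\arg\min_x\ f(x)+\tfrac12\|S^{1/2}x-z^1\|^2+\tfrac12\|Ax-z^3\|^2,\qquad \lambda=z^3-Ax,\\
y&=\arg\min_y\ g(y)+\tfrac12\|T^{1/2}y-z^2\|^2+\tfrac12\|Ax+By-c-\lambda\|^2,\\
R(z)&=(R^1,R^2,R^3)=(z^1-S^{1/2}x,\ z^2-T^{1/2}y,\ Ax+By-c).
\end{aligned}$$

The operators $\partial f+S+A^*A$ and $\partial g+T+B^*B$ are maximal and strongly monotone. Hence $(x,y;\lambda)$ is a well-defined Lipschitz function of $z$. It satisfies

$$A^*\lambda+S^{1/2}R^1\in\partial f(x),\qquad B^*(\lambda-R^3)+T^{1/2}R^2\in\partial g(y).$$

A zero of $R$ therefore gives a solution of (2). Conversely, a solution $(\bar x,\bar y;\bar\lambda)$ gives the zero $\bar z=(S^{1/2}\bar x,T^{1/2}\bar y,\bar\lambda+A\bar x)$.

Since $z-R(z)=(S^{1/2}x,T^{1/2}y,\lambda-By+c)$, adding the monotonicity inequalities of $\partial f$ and $\partial g$ yields

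$$\langle R(z)-R(z'),z-z'\rangle\ge\|R(z)-R(z')\|^2 . \tag{4}$$

The state $z_k=(S^{1/2}x_{k-1},T^{1/2}y_{k-1},\tilde\lambda_k-B\tilde y_k+c)$ produces exactly $\omega_k$, and sPGADM becomes

$$z_{k+1}=z_k-D_kR_k,\qquad R_k=R(z_k),\quad D_k=\operatorname{diag}(I,I,\rho_kI). \tag{5}$$

With the centres $\tilde x_k,\tilde y_k$ of [4], the same computation gives $z_{k+1}=z_k-\rho_kR_k$. That is a relaxed proximal point iteration, which converges by [1] for every schedule in a compact subinterval of $(0,2)$. In (5), only one block is relaxed.

## 3 Global convergence

In this section Assumption A holds and $\rho_k\in[a,b]\subset(0,2)$. Enlarging the interval, we assume $a\le1\le b$. Set

$$\eta_k=|\rho_k-\rho_{k-1}|,\qquad P_k=\prod_{2\le j\le k}(1+\eta_j/a),\qquad \|v\|_k^2=\langle v,D_k^{-1}v\rangle .$$

**Lemma 3.1** *For every $w$,*

$$\|z_{k+1}-w\|_k^2\le\|z_k-w\|_k^2-2\langle R_k,z_k-R_k-w\rangle-(2-b)\|R_k\|^2. \tag{6}$$

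*Moreover, $\langle R_k,D_kR_k\rangle/P_k$ is nonincreasing, $\|z_k-\bar z\|^2=O(P_k)$, and $\|R_k\|^2=O(P_k/k)$.*

*Proof* Expanding (5) and using $D_k\preceq bI$ gives (6). For $w=\bar z$, the inner product in (6) is nonnegative by (4). Since $\|v\|^2_{k+1}\le(1+\eta_{k+1}/a)\|v\|_k^2$, the quantity $\|z_k-\bar z\|_k^2/P_k$ drops by at least $(2-b)\|R_k\|^2/P_k$ at step $k$. This proves the distance bound and shows that $\sum_k\|R_k\|^2/P_k<\infty$.

Let $v=R_{k+1}-R_k$. By (4), $\langle v,D_kR_k\rangle\le-\|v\|^2$, so

$$\langle R_{k+1},D_kR_{k+1}\rangle\le\langle R_k,D_kR_k\rangle.$$

The monotonicity follows from $D_{k+1}\preceq(1+\eta_{k+1}/a)D_k$. Finally, a nonincreasing summable sequence is $O(1/k)$. □

If $\sum_k\eta_k=\infty$, this lemma does not even give boundedness. The next two lemmas supply what is missing.

Fix integers $n,L\ge1$. For $C\ge1$, a *$C$-chain* is a finite sequence $(p_i,h_i)_{i=0}^N$ of points $p_i\in\mathbb R^n$ and affine functions $h_i$, with gradients $\nu_i$, such that

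$$\|\nu_i\|\le C,\qquad s_i:=h_i(p_i)\ge0,\qquad \|p_{i+1}-p_i\|\le s_i,\qquad h_i(p_j)\le0\ \text{ for } j\ge i+L .$$

Its *length* is $\ell=\sum_is_i$, its *depth* is $\Delta=\max_{i,j}h_i(p_j)$, and its *diameter* is that of $\{p_i\}$. Thus $s_i\le\Delta$, and the diameter is at most $\ell$. A *piece* is a run of consecutive terms. Each piece is itself a $C$-chain.

**Lemma 3.2** *Let $\Lambda\ge1$. Suppose that every piece of a $C$-chain has diameter at most $\Lambda$ times its own depth. There are constants $W,\Gamma\ge1$, depending only on $n,L,C,\Lambda$, such that:*

*(a) if $i\le j$ and $h_l(w)\le0$ for $i\le l\le j$, then $\|p_j-w\|\le W\|p_i-w\|$;*

*(b) $\ell\le\Gamma\Delta$.*

*Proof* (a) Translate so that $w=0$, and consider only indices in $[i,j]$. Then $h_l(p)\le\langle\nu_l,p\rangle$ for all $p$. Hence $\|p_{l+1}\|\le C_1\|p_l\|$, where $C_1=1+C$. This settles the case $p_i=0$. Otherwise, rescale so that $\|p_i\|=1$.

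Let $Q=4\Lambda CC_1^{L+1}$, and suppose that $\|p_j\|\ge Q^M$. For $1\le m\le M$, let $t_m$ be the first index with $\|p_{t_m}\|\ge Q^m$. The piece $[i,t_m]$ lies in the ball of radius $C_1Q^m$ and has diameter at least $Q^m/2$. By hypothesis, it contains indices $l_m,j_m$ with

$$\langle\nu_{l_m},p_{j_m}\rangle\ge h_{l_m}(p_{j_m})\ge Q^m/(2\Lambda).$$

For $m'>m$, this gives $\|p_{j_{m'}}\|\ge Q^{m'}/(2\Lambda C)>C_1^{L+1}Q^m$, which forces $j_{m'}>t_m+L$. Therefore $h_{l_m}(p_{j_{m'}})\le0\le h_{l_m}(p_{l_m})$, and

$$\langle\nu_{l_m},p_{j_{m'}}\rangle\le\langle\nu_{l_m},p_{l_m}\rangle\le CC_1Q^m\le Q^{m'}/(4\Lambda).$$

The points $Q^{-m}p_{j_m}$ thus have norm at most $C_1$ and mutual distances at least $1/(4\Lambda C)$. Packing in $\mathbb R^n$ bounds $M$, which proves (a).

(b) The last $L$ terms contribute at most $L\Delta$, so consider only indices at most $N-L$. The sets

$$\Omega_j=\{w: h_l(w)\le0\text{ for all }l\le j\}$$

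are closed, convex and decreasing, and $p_m\in\Omega_j$ for $j+L\le m\le N$. Let $q_j$ be the projection of $p_j$ onto $\Omega_j$, and put $d_j=\|p_j-q_j\|$. Then $d_j\ge s_j/C$.

For $i\le j$ and $w\in\Omega_j$, part (a) gives $\|q_j-w\|\le\|p_j-w\|\le W\|p_i-w\|$. Hence

$$\|p_i-q_j\|\le(W+1)\|p_i-w\|. \tag{7}$$

Fix $i$, and consider the unit vectors $e_j=(p_i-q_j)/\|p_i-q_j\|$ for $j\ge i$ with $q_j\ne p_i$. By Carathéodory's theorem, a point of their convex hull is a convex combination $v_1=\sum_m\mu_me_{j_m}$ of at most $n+1$ of them, with $j_1<j_2<\cdots$ and $\mu_m>0$.

Each tail $v_m=\sum_{m'\ge m}\mu_{m'}e_{j_{m'}}$ has the form $\tau(p_i-w)$, where $w\in\Omega_{j_m}$ and $\tau\ge\mu_m/\|p_i-q_{j_m}\|$. By (7), $\mu_m\le(W+1)\|v_m\|$, and so $\|v_{m+1}\|\le(W+2)\|v_m\|$. Summing the $\mu_m$ gives

$$\|v_1\|\ge2\gamma:=(W+2)^{-n-1}.$$

Separate this convex hull from the origin, and round the unit normal to a fixed finite $\gamma$-net of the unit sphere. We obtain a vector $u_i$ in the net such that

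$$\langle u_i,p_i-q_l\rangle\ge\gamma\|p_i-q_l\|\qquad(l\ge i). \tag{8}$$

Divide the indices with $d_i>0$ into classes according to $u_i$ and the residue of $i$ modulo $L$. The number of classes is bounded. In one class, with common vector $u$, define

$$\alpha_j=\min_{i\le j}\langle u,p_i\rangle,\qquad \beta_j=\max_{l\ge j}\langle u,q_l\rangle ,$$

where all indices belong to the class. Both sequences are nonincreasing. For $j\le j'$, there are $i\le j$ and $l\ge j'$ for which (8) and (a) give

$$\alpha_j-\beta_{j'}=\langle u,p_i-q_l\rangle\ge(\gamma/W)\max\{\|p_j-q_l\|,\|p_{j'}-q_l\|\}.$$

Consequently,

$$(\gamma/W)d_j\le\alpha_j-\beta_j\le d_j,\qquad \|p_j-p_{j'}\|\le(2W/\gamma)(\alpha_j-\beta_{j'}). \tag{9}$$

We claim that the middle thirds of the intervals $[\beta_j,\alpha_j]$ have bounded overlap. Suppose that $t$ lies in the middle third for all $j\in J$. Let $j_0=\min J$ and $H=\alpha_{j_0}-\beta_{j_0}$. For $j\in J$, the inequalities $\alpha_j-t\le\alpha_{j_0}-t$ and $t-\beta_j\ge t-\beta_{j_0}$ give

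$$H/2\le\alpha_j-\beta_j\le2H,\qquad \alpha_{j_0}-\beta_j\le2H .$$

By (9), the points $p_j$, $j\in J$, lie in a ball of radius $4WH/\gamma$. For $j<j'$ in $J$ we have $p_{j'}\in\Omega_j$, so $\|p_j-p_{j'}\|\ge d_j\ge H/2$. Packing bounds $|J|$, as claimed.

All $p_j$ and $q_j$ lie within distance $\Lambda\Delta$ of $p_N$. Hence all the intervals lie in one interval of length $2\Lambda\Delta$. By bounded overlap and (9), the sum of the $d_j$ over the class is at most a constant times $\Delta$. Summing over the classes proves (b). □

The hypothesis of Lemma 3.2 turns out to hold automatically.

**Lemma 3.3** *There are constants $\Gamma,\Gamma'$, depending only on $n,L,C$, such that every $C$-chain satisfies $\ell\le\Gamma\Delta$. If $h_i(w)\le0$ for all $i$, then also $\ell\le\Gamma'\|p_0-w\|$.*

*Proof* The first assertion, applied to all pieces, makes Lemma 3.2(a) available. It then gives $\Delta\le C\max_j\|p_j-w\|\le CW\|p_0-w\|$, and the second assertion follows.

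The first assertion is the case $d=n$ of the following statement, which we prove by induction on $d$.

$(\mathrm T_d)$ *For every $C\ge1$ there are $\theta,\Gamma>0$ such that $\ell\le\Gamma\Delta$ for each $C$-chain whose gradients all lie within distance $\theta$ of some $d$-dimensional subspace.*

For $d=0$, take $\theta=1/(2L)$. For $i\le N-L$,

$$s_i\le h_i(p_i)-h_i(p_{i+L})\le\theta(s_i+\dots+s_{i+L-1}).$$

Summing gives $\ell\le\ell/2+L\Delta$.

Now assume $(\mathrm T_{d-1})$ and fix $C$.

*Claim.* There is $\delta\in(0,1]$ with the following property. Suppose that the gradients of a $(C+1)$-chain lie within $\delta$ of a $d$-dimensional subspace $V$, and that the projection of its points onto $V^\perp$ has diameter at most $\Delta$. Then its diameter is at most $\Delta/\delta$.

If the claim fails, rotation, translation and scaling give a fixed $V$ and a sequence of such chains with $p_0=0$, diameter $1$, depth tending to $0$, and gradients approaching $V$. Pass to a subsequence whose point sets converge in the Hausdorff metric to a compact set $X$. Then $X\subset V$ and $X$ has diameter $1$. The steps tend to zero, so $X$ is connected and hence uncountable.

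For $x\in X$, consider the convex cone

$$\mathcal N(x)=\{\nu\in V:\langle\nu,y-x\rangle\le0\text{ for all }y\in X\}.$$

If $\nu$ is interior to $\mathcal N(x)$ in $V$, then $x$ is the only maximizer of $\langle\nu,\cdot\rangle$ on $X$. These interiors are therefore disjoint, and only countably many are nonempty. So for some $x\in X$, the cone $\mathcal N(x)$ lies in a subspace $V'$ of dimension $d-1$.

In each chain, $\langle\nu_l,p_j-p_l\rangle\le\Delta$ for all $l,j$. Thus every limit of gradients taken at points tending to $x$ belongs to $\mathcal N(x)$. Let $\theta_1,\Gamma_1$ be the constants of $(\mathrm T_{d-1})$ for $C+1$. It follows that, for some $r\in(0,1/8)$ and all sufficiently late chains, the gradients at points of the ball $\mathbb B(x,2r)$ lie within $\theta_1$ of $V'$.

A late chain meets $\mathbb B(x,r/2)$, has a point outside $\mathbb B(x,2r)$, and has steps shorter than $r/2$. It therefore has a piece inside $\mathbb B(x,2r)$ of diameter at least $r$. By $(\mathrm T_{d-1})$, $r\le\Gamma_1\Delta\to0$. This contradiction proves the claim.

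Let $\Gamma$ be the constant of Lemma 3.2(b) for $C+1$ and $\Lambda=1/\delta$. Put $\varepsilon=\min\{\delta,1/(\Gamma+1)\}$ and $\theta=\varepsilon^2$. Take a $C$-chain whose gradients lie within $\theta$ of a $d$-dimensional subspace $V$.

Let $U$ be the linear map that fixes $V$ and multiplies $V^\perp$ by $\varepsilon$. Then $(Up_i,h_i\circ U^{-1})$ is a $(C+1)$-chain in which every piece keeps its length and depth. Its gradients lie within $\delta$ of $V$, and the $V^\perp$-component of step $i$ has norm at most $\varepsilon s_i$.

Suppose that some piece of the new chain has $\ell>\Gamma\Delta$, and choose one with the fewest terms. Deleting its last term shows that it satisfies $\ell\le(\Gamma+1)\Delta$. By minimality, so do all its subpieces. For each of them, the projection onto $V^\perp$ has diameter at most $\varepsilon\ell\le\Delta$. The claim now verifies the hypothesis of Lemma 3.2 for the chosen piece. Part (b) gives $\ell\le\Gamma\Delta$, a contradiction. This proves $(\mathrm T_d)$. □

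**Theorem 3.4** *Let Assumption A hold. If $\{\rho_k\}$ lies in a compact subinterval of $(0,2)$ and satisfies (3), then the sequence $\{(x_k,y_k;\lambda_k)\}$ generated by sPGADM converges to a solution of (2).*

*Proof* By (3), $\sum_{j\le k}\eta_j=O(\log\log k)$, so $P_k$ grows at most like a power of $\log k$. Lemma 3.1 gives $R_k\to0$. By Sect. 2.3, it suffices to prove that $z_k$ converges.

For $k\le m$, inequality (4) and Lemma 3.1 give a constant $C_0$ such that

$$\langle R_k,z_k-R_k-z_m\rangle\ge\langle R_m,z_k-2R_k-z_m+R_m\rangle\ge-C_0m^{-1/3}. \tag{10}$$

Let $k_0=2$, and let $k_{i+1}$ be the least $k>k_i$ such that $\sum_{k_i<j\le k}\eta_j>a^2/4$ or $k=k_i^2$. Then

$$\sum_{k_i<k<k_{i+1}}\|D_k^{-1}-D_{k-1}^{-1}\|\le\tfrac14 . \tag{11}$$

By (3), there is $L_0$ with $k_{i+L_0}\ge k_i^2$ for all $i$. Thus $k_i$ grows doubly exponentially. With $L=3L_0+1$, we have $k_{i+L}\ge k_{i+1}^8$.

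Put $p_i=z_{k_i}$ and $s_i=\max_{k_i<k\le k_{i+1}}\|z_k-p_i\|$. Let this maximum be attained at $k=e$, and define

$$Y_i=\sum_{k=k_i}^{e-1}R_k=\sum_{k=k_i}^{e-1}D_k^{-1}(z_k-z_{k+1}).$$

Summation by parts and (11) give $\|Y_i\|\le(1/a+1/4)s_i\le2s_i/a$. Summing (6) with $w=p_i$ and using (11) again, we obtain

$$2\sum_{k=k_i}^{e-1}\langle R_k,z_k-R_k-p_i\rangle\le-\|z_e-p_i\|_{e-1}^2+\tfrac14s_i^2\le-\tfrac14s_i^2 .$$

Let $w=\bar z$, or $w=p_j$ with $j\ge i+L$. By (4) in the first case and (10) in the second,

$$\sum_{k=k_i}^{e-1}\langle R_k,z_k-R_k-w\rangle\ge-C_0k_{i+1}^{1-8/3}\ge-C_0/k_i.$$

Combining the last two inequalities gives, for all these $w$,

$$\langle Y_i,w-p_i\rangle\le-s_i^2/8+C_0/k_i . \tag{12}$$

It remains to remove the error term. Let $q=a/256$. Call $i$ *large* if $s_i\ge q^i$, and *small* otherwise. Choose $i_0$ such that $C_0/k_i\le q^{2i}/16$ for $i\ge i_0$, and set

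$$p_i'=p_i+\sum_{j\ge i,\ j\text{ small}}(p_{j+1}-p_j).$$

Then $p'_{i+1}-p_i'$ equals $p_{i+1}-p_i$ for large $i$, and vanishes for small $i$. If $i$ is large and $j\ge i$, then $\|p_j'-p_j\|\le2q^{i+1}\le2qs_i$. For large $i\ge i_0$, (12) therefore yields

$$\langle Y_i,w-p_i'\rangle\le-s_i^2/16+(2s_i/a)(4qs_i)=-s_i^2/32$$

for $w=\bar z$ and for $w=p_j'$ with $j\ge i+L$.

Define $h_i(w)=s_i+32\langle Y_i,w-p_i'\rangle/s_i$ for large $i$, and $h_i=0$ for small $i$. For every $N$, the sequence $(p_i',h_i)_{i=i_0}^N$ is a $(64/a)$-chain with $h_i(\bar z)\le0$. By Lemma 3.3, the sum of $s_i$ over the large indices $i\ge i_0$ is at most $\Gamma'\|p'_{i_0}-\bar z\|$. Hence $\sum_is_i<\infty$, and $\{z_k\}$ is a Cauchy sequence. □

## 4 A divergent example

Fix one of the following restrictions, and call a schedule *permitted* if it obeys that restriction.

- **(R1)** $|\rho_k-\rho_{k-1}|\le\bar\eta_k$, where $\bar\eta_k\ge0$ is nonincreasing and $\sup_N\sum_{N\le k\le N^2}\bar\eta_k=\infty$.
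- **(R2)** $\rho_k=\rho_{k-1}$ unless $k\in\{t_1<t_2<\cdots\}$. The gaps $t_{j+1}-t_j$ are nondecreasing, and the number of $t_j$ in $[N,N^2]$ is unbounded in $N$.

Let $F:\mathbb R^2\to\mathbb R$ be convex, with $F(p,u)\ge|p|$. Consider

$$\min_{x\in\mathbb R^3,\ y\in\mathbb R}\ F\Big(\frac{x^1+x^2}{\sqrt2},x^3\Big)\quad\text{s.t.}\quad x^2-y=0,\quad x^3=0, \tag{13}$$

where superscripts denote coordinates. We take $g=0$, $\sigma=1$, $S=\operatorname{diag}(1,0,0)$, $T=0$, and zero initial data. Then $S+A^*A=I$ and $B^*B=1$. The function $F(\cdot,0)$ has a minimizer $\bar p$, and $(0,\bar\lambda)\in\partial F(\bar p,0)$ for some $\bar\lambda$ because $F$ is finite. Thus Assumption A holds.

Write $\xi_k=x^1_{k-1}$, $z_k^3=(\upsilon_k,\zeta_k)$ and $p_k=(\xi_k+\upsilon_k)/\sqrt2$. For $w=(p,\zeta)$, put

$$(p',u)=\operatorname{prox}_F(w),\qquad d=p-p',\qquad \zeta'=\zeta-u,$$

so that $(d,\zeta')\in\partial F(p',u)$. We attach the subscript $k$ when $w=w_k:=(p_k,\zeta_k)$. The formulas of Sect. 2.3 give $x_k=(\xi_k-d_k/\sqrt2,\ \upsilon_k-d_k/\sqrt2,\ u_k)$ and $R_k^3=(d_k/\sqrt2,u_k)$. Hence

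$$p_{k+1}=p_k-\frac{1+\rho_k}2d_k,\qquad \zeta_{k+1}=\zeta_k-\rho_ku_k,\qquad \xi_{k+1}-\xi_k=\frac{\sqrt2\,(p_{k+1}-p_k)}{1+\rho_k}. \tag{14}$$

The proximal map depends continuously on $F$ under locally uniform convergence, and so does every finite part of the trajectory. We shall make $w_k$ rotate slowly and use the changes of $\rho_k$ to turn this rotation into a drift of $\xi_k$.

**Lemma 4.1** *Let $\rho\in(0,2)$ and $0<\delta<\min\{1,2-\rho\}$. Let $F$ be as above, and take a permitted schedule that equals $\rho$ for $k\ge N$. There are a convex function $\hat F$ with*

$$F\le\hat F\le F+\delta(1+|p|+|u|)$$

*and a new permitted schedule for which $|\xi_k|>1/\delta$ for some $k$. The new schedule agrees with the old one up to $N$, lies in $[\rho,\rho+\delta]$ afterwards, and eventually equals $\rho$.*

*Proof* *Step 1: the function.* Let $\varepsilon=\delta/4$ and $\psi(u)=F(\bar p,0)+\bar\lambda u$, so that $\psi\le F$. Choose $r_0\in(0,\varepsilon)$ such that $F<\psi+\varepsilon$ for $|p-\bar p|\le2r_0$ and $|u|\le r_0$. Put $r=r_0/(2C_\rho)$, where $C_\rho\ge4$ is the constant in (18) below. It depends only on $\rho$.

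For a large parameter $K$ and a centre $p^\circ$ with $|p^\circ-\bar p|\le r_0$, define

$$\beta=K^{-1/2},\qquad\kappa=K^{-3/5},\qquad v=u-\beta(p-p^\circ),$$

$$G=r|v|+\varepsilon(|v|-\kappa)_++\kappa(|p-p^\circ|-r)_+,\qquad \hat F=\max\{F,\ \psi+\varepsilon+G\}.$$

The required bounds on $\hat F$ hold for large $K$.

As $K\to\infty$, $\hat F$ tends to $\max\{F,\psi+\varepsilon+(r+\varepsilon)|u|\}$, which does not depend on $p^\circ$. By Theorem 3.4, the trajectory for this limit function and the old schedule converges, and its residual tends to zero. Choose $p^\circ$ different from the limit of its $p_k$.

By continuity and the monotonicity in Lemma 3.1, there are $N_1\ge N$ and $e_0>0$ such that, for all large $K$, the trajectory for $\hat F$ and the old schedule satisfies

$$|p_{N_1}-p^\circ|\ge e_0,\qquad w_{N_1}=O(1),\qquad \|(d_k,u_k)\|\le r/4\quad(k\ge N_1).$$

Now translate $p$ by $p^\circ$ and $\zeta$ by $\bar\lambda$, and subtract $\psi+\varepsilon$ from $\hat F$. This preserves (14). In the new coordinates $p^\circ=0$, $\hat F\ge G$ everywhere, and $\hat F=G$ on $[-r_0,r_0]^2$.

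*Step 2: one iteration.* For a factor $t\in[\rho,\rho+\delta]$, let $\alpha=(1+t)/2$ and $E_t(w)=p^2+(\alpha/t)\zeta^2$. This energy is comparable to $\|w\|^2$, with constants depending only on $\rho$. By (14), a step $w\mapsto w^+$ with factor $t$ satisfies

$$E_t(w)-E_t(w^+)=\alpha\big[2(dp'+u\zeta')+(2-\alpha)d^2+(2-t)u^2\big]. \tag{15}$$

Test the subgradient inequality for $\hat F$ at the points $(0,\hat u)$ with $|\hat u|\le\kappa$, where $\hat F=r|\hat u|$. This gives

$$dp'+u\zeta'\ge\kappa(|p'|-r)_++\kappa(|\zeta'|-r)_+ . \tag{16}$$

In particular, a step never increases $E_t$.

Suppose that $\|w\|\le r_0/2$. Since $\operatorname{prox}_G(0)=0$, both $\operatorname{prox}_G(w)$ and $w-\operatorname{prox}_G(w)$ have norm at most $\|w\|$. Thus $\operatorname{prox}_{\hat F}(w)=\operatorname{prox}_G(w)$ and $|\zeta'|<\varepsilon$. The inclusion $(d,\zeta')\in\partial G(p',u)$ then gives $|u-\beta p'|\le\kappa$ and $|d+\beta\zeta'|\le\kappa$. As $\beta^2\le\kappa=o(\beta)$, we obtain

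$$p^+=p+\alpha\beta\zeta+o(\beta),\qquad \zeta^+=\zeta-t\beta p+o(\beta), \tag{17}$$

uniformly in $w$ and $t$.

If $\|w\|<r$, then $|p'|,|\zeta'|<r$, so $u=\beta p'$ and $d=-\beta\zeta'$ exactly. In that case (15) gives $E_t(w^+)\ge(1-O(1/K))E_t(w)$.

*Step 3: the amplitude.* Keep the factor equal to $\rho$ before time $K^{2/3}$. If $k\ge N_1$ and $\|w_k\|\ge4r$, then $\max\{|p_k'|,|\zeta_k'|\}\ge2r$. By (15) and (16), the energy then drops by at least $\kappa r$. Hence $\|w_k\|<4r$ at some time $k\ge N_1$ with $k=O(K^{3/5})=o(K^{2/3})$.

We change the factor only in the *window* $[K^{2/3},K]$. Fix an integer $M\ge1$. Call a time $k$ *positive* if $p_k>0$ and $\zeta_k^2\le p_k^2/M$. Call it *negative* if $p_k<0$ and the same inequality holds. A modification of the schedule in the window is *tame* if:

- its values lie in $[\rho,\rho+\delta]$, and its variation is at most $2M\delta$;
- apart from the first change, it increases only at positive times and decreases only at negative times.

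Since $w_k$ depends only on earlier factors, such modifications can be built one step at a time.

Changing the factor at time $k$ alters the logarithm of the energy by $O(|\rho_k-\rho_{k-1}|\,\zeta_k^2/\|w_k\|^2)$. For a tame modification, the absolute values of these alterations add up to at most a constant depending only on $\rho$. This proves the upper bound in

$$e_1\le\|w_k\|\le C_\rho r=r_0/2\qquad(K^{2/3}-1\le k\le K+1). \tag{18}$$

For the lower bound, every step from $N_1$ to $K+1$ has length at most $r/2$, by Step 1 and (17). A step starting at $\|w\|\ge r$ therefore ends at norm at least $r/2$. Each remaining step multiplies the energy by at least $1-O(1/K)$, and there are at most $K$ of them. So (18) holds for large $K$ with $e_1=c_\rho\min\{e_0,r/2\}$, where $c_\rho>0$ depends only on $\rho$. In particular, $e_1$ is independent of $M$ and $K$.

*Step 4: the drift.* Suppose that a tame modification ends at $\rho$, and that its changes after the first have total size at least $M\delta/3$. Let $m=\lceil K^{2/3}\rceil-1$ and $m'=\lfloor K\rfloor+1$. At positive and negative times, $|p_k|\ge e_1/2$. Summation by parts in (14) gives

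$$\frac{\xi_{m'}-\xi_m}{\sqrt2}=\frac{p_{m'}-p_m}{1+\rho}+\sum_{m<k<m'}\frac{(\rho_k-\rho_{k-1})p_k}{(1+\rho_k)(1+\rho_{k-1})}\ge\frac{M\delta e_1}{54}-3 .$$

Fix $M$ so large that the right side exceeds $2/\delta$. Then $|\xi_m|$ or $|\xi_{m'}|$ exceeds $1/\delta$. It remains to find a permitted modification of this kind for some large $K$.

*Step 5: the schedule.* Each interval $[N,N^2]$ is covered by two windows. Thus the sums in (R1), or the counts in (R2), are also unbounded over windows.

*Case (R1).* We may replace $\bar\eta_k$ by $\min\{\bar\eta_k,k^{-3/4}\}$. Indeed, either the two sequences agree eventually, or the new one has sum at least $k^{1/4}/2$ over $[k/2,k]$ for infinitely many $k$. We then have $\bar\eta_k\le\beta$ in the window.

Make $M$ round trips from $\rho$ to $\rho+\delta$ and back. On the way up, raise the factor as much as allowed at each positive time. On the way down, lower it as much as allowed at each negative time. This modification is tame.

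By (17) and (18), the argument of $p_k-\mathrm i\zeta_k$ increases at each step by an amount between two positive constant multiples of $\beta$. Hence there are an integer $H=O(1/\beta)$ and a number $\gamma>0$, independent of $K$, such that any $H$ consecutive times in the window include at least $\gamma H$ times of each sign.

Split the window into blocks of length $H$. In each full block, either one of the $2M$ half-trips ends, or the factor moves by at least $\gamma$ times the sum of $\bar\eta_k$ over the next block. The latter uses the monotonicity of $\bar\eta_k$. If the trips are unfinished at time $K$, it follows that

$$\sum_{K^{2/3}\le k\le K}\bar\eta_k\le2M\delta/\gamma+(2M+2)H\beta=O(1).$$

This fails for suitable large $K$, and for such $K$ the trips are completed.

*Case (R2).* For any $H>0$, there are arbitrarily large $K$ whose window contains $2M$ switching times spaced at least $H\sqrt K$ apart. To see this, take a late window containing at least $2M$ switching times. If its first gap is at least $H\sqrt K$, so are the later ones. Otherwise all earlier gaps are shorter than $H\sqrt K$. In that case put $K'=K^{2/3}$. Every subinterval of $[K'/2,K']$ of length $H(K')^{3/4}$ contains a switching time, so $K'$ has the required property.

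Call the chosen times $\tau_1<\dots<\tau_{2M}$. At $\tau_j$, choose the new factor $t$ in $[\rho+2\delta/3,\rho+\delta]$ for odd $j$, and in $[\rho,\rho+\delta/3]$ for even $j$. At $\tau_{2M}$, choose $t=\rho$.

Suppose that the choices so far are tame. By (17) and (18), the argument of $p-\mathrm i\sqrt{\alpha/t}\,\zeta$ advances by

$$\big(\sqrt{t(1+t)/2}+o(1)\big)\beta$$

per step between $\tau_j$ and $\tau_{j+1}$. At $\tau_j$ it stays in one quadrant as $t$ varies. Its lifted value at $\tau_{j+1}$ is continuous in $t$. If $H$ is large enough in terms of $\delta$, and $K$ is large, this value varies by more than $2\pi$ over the allowed interval of $t$.

By the intermediate value theorem, we can choose $t$ so that $\zeta_{\tau_{j+1}}=0$ and $p_{\tau_{j+1}}$ has the sign needed for the next change. Inductively, the modification is tame. Its changes after the first have total size at least $(2M-1)\delta/3\ge M\delta/3$. □

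**Theorem 4.2** *Fix a restriction (R1) or (R2), and let $0<\rho<\rho'<2$. There are a finite convex function $F$ and a permitted schedule in $[\rho,\rho']$ with $\rho_k\to\rho$ such that (13) satisfies Assumption A, but the sequence $\{x_k\}$ generated by sPGADM is unbounded.*

*Proof* Start with $F_0=|p|$ and the constant schedule $\rho$. Apply Lemma 4.1 repeatedly, with parameters $\delta_j$ and $N_j$. Stage $j$ gives a function $F_j$, a schedule, and a time $n_j$ with $|\xi_{n_j}|>1/\delta_j$. By continuity, there is $\varepsilon_j>0$ such that this inequality persists for all convex $F$ with

$$F_j\le F\le F_j+\varepsilon_j(1+|p|+|u|).$$

Take $\delta_j=2^{-j}\min\{1,\rho'-\rho,\varepsilon_1,\dots,\varepsilon_{j-1}\}$. Choose $N_j$ beyond $N_{j-1}$, $n_{j-1}$ and all earlier changes of the factor.

The functions $F_j$ increase to a finite convex function $F\ge|p|$ that satisfies all the displayed bounds. The schedules stabilize term by term to a permitted schedule in $[\rho,\rho']$ that tends to $\rho$. For this function and schedule, $|\xi_{n_j}|>2^j$ for all $j$. Since $\xi_{k+1}=x_k^1$, the sequence $\{x_k\}$ is unbounded. □

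Call a family of schedules *safe* if sPGADM converges to a KKT point for every schedule in it, every instance satisfying Assumption A, and every initial point. Theorems 3.4 and 4.2 give two exact criteria.

**Corollary 4.3** *Let $0<a<b<2$.*

*(i) Let $\bar\eta_k\ge0$ be nonincreasing. The family of schedules in $[a,b]$ with $|\rho_k-\rho_{k-1}|\le\bar\eta_k$ is safe if and only if $\sup_N\sum_{N\le k\le N^2}\bar\eta_k<\infty$.*

*(ii) Let $t_1<t_2<\cdots$ be positive integers with nondecreasing gaps. The family of schedules in $[a,b]$ that change only at these times is safe if and only if the number of $t_j$ in $[N,N^2]$ is bounded in $N$.*

For example, changes of size $O(1/(k\log k))$ are safe. This covers the nonconvergent schedule $\rho_k=1+\frac12\sin\log\log(k+2)$. Allowing changes of size $\log\log k/(k\log k)$ is not safe. The switching times $2^{2^j}$ are safe, while $2^j$, $j!$ and $2^{j^2}$ are not.

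## 5 Conclusions

The theorem of Lu and Wei extends to variable relaxation factors in a compact subinterval of $(0,2)$, provided their variation between iterations $N$ and $N^2$ stays bounded. This is strictly weaker than summability of the changes. It is the exact limit for nonincreasing bounds on the changes and for switching times with nondecreasing gaps. The example also separates the two semi-proximal variants in [4], since the one centred at the relaxed points converges on the same problem with the same schedule.

We do not claim necessity for irregular restrictions, such as short isolated bursts of changes. The example has a line of solutions, so it does not determine the threshold for problems with a unique KKT point. The constants in Lemma 3.3 come from a compactness argument, and explicit bounds for them remain to be found.
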